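# On the Integrality Gap of Independence Systems Composed by Circuit Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euler and Mahjoub proved that composing two independence systems along a distinguished circuit preserves the property that the circuit and trivial inequalities describe the associated polytope. We determine what remains of this theorem when these inequalities are only approximately sufficient, as measured by the integrality gap of the covering problem. For fixed $\alpha>1$, the worst gap of an $n$-element composition of systems with gap at most $\alpha$, along disjoint distinguished circuits, is $n^{\delta(\alpha)+o(1)}$. Here $\delta(\alpha)\to1$ as $\alpha\to\infty$, and $\delta(1+\eta)\sim 1/(2\log_2(1/\eta))$ as $\eta\to0$. More generally, we give a formula for the growth exponent of every family of systems with gap at most $\alpha$ whose ground sets are partitioned into distinguished circuits. If the exponent is zero, the gap is at most $(\alpha+o(1))\log n/\log\log n$, and this is best possible for every integer $\alpha\ge2$. For bipartite subgraph systems, any number of the compositions that model 2-sums raises the gap by at most 2.

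## 1. Introduction

We identify an independence system on a finite set $E$ with its family $\mathscr C$ of circuits, and assume that no circuit is a singleton. A *cover* is a set meeting every circuit, that is, the complement of an independent set. A *fractional cover* is a vector $x\ge0$ with $x(C)\ge1$ for all $C\in\mathscr C$. For weights $w\ge0$, let $\tau(w)$ and $\tau^*(w)$ be the least weights of a cover and of a fractional cover. The *gap* of the system is the least $\alpha\ge1$ such that $\tau(w)\le\alpha\tau^*(w)$ for all $w\ge 0$. The systems of gap 1 are those called *linearly relaxable* in [5].

Euler and Mahjoub [5] introduced a composition of independence systems by identification of circuits. It unifies the 2-sum constructions for bipartite subgraphs [6], acyclic subdigraphs [1] and triangle-free subgraphs. Their Corollary (3.25) says that this composition preserves gap 1. Later work extended exact descriptions to other sums; see, for example, [2]. We ask how far the corollary extends to systems whose gap is small but larger than 1.

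Suppose that the constituents have gap at most $\alpha$, that the distinguished circuits of each are disjoint, and that the composition has $n$ elements. We obtain the following answers.

* **The corollary is not stable.** For every $\alpha>1$ the worst gap is a positive power $n^{\delta(\alpha)+o(1)}$. The exponent tends to zero only logarithmically as $\alpha\to1$, and we find its exact asymptotics (Theorem (5.1)).
* **The growth exponent has a local formula.** Fix a family of constituents in which every element lies in a distinguished circuit. Its exponent is determined by a power version of Lehman's width–length inequality [9], applied to certain minors that we call links. For a finite family, the gap is either bounded or of exact order $n^\delta$ with $\delta>0$ (Theorem (4.4)).
* **Exponent zero forces much slower growth.** For such a family, finite or infinite, the gap is then at most $(\alpha+o(1))\log n/\log\log n$. The order is best possible for every $\alpha>1$, and so is the constant for every integer $\alpha\ge2$ (Corollary (4.5)).
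* **For bipartite subgraph systems the corollary almost survives.** Under the compositions that model 2-sums, the gap stays at most $\alpha+2$ (Theorem (6.3)).

The closest earlier results that we know concern other problems on clique-sums of graphs. Lee and Poore [8] showed that the 2-sums of a finite family of graphs embed into $L_1$ with bounded distortion. Chekuri, Naves and Shepherd [4] studied the integrality gap of edge-disjoint paths under $k$-sums. Our rounding shares with such work the plan of extending a solution from one summand to the next. It also uses heavy and light children as in [12].

It is well known that repeated substitution, as in recursive majority, multiplies the ratio between integral and fractional covers; see [7] for Boolean functions. Our first construction is an unbalanced form of this idea. We know of no earlier determination of the growth of the gap under circuit identification.

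Section 2 describes the composition and defines the exponent. Section 3 contains the constructions, and Section 4 the matching upper bounds. Nearly linearly relaxable systems are treated in Section 5, and graphs and matroids in Section 6. Logarithms are to base 2, and $L+r$ means $L\cup\{r\}$.

## 2. Pieces, Their Composition, and Their Links

The definitions of cover and gap apply to any *clutter*, that is, any family of nonempty sets none of which contains another. The separation theorem gives the following standard fact (cf. [3]).

**(2.1)** *Let $z\ge0$. There is a random cover $F$ with $\Pr[e\in F]\le z_e$ for all $e$ if and only if $w\cdot z\ge\tau(w)$ for all $w\ge0$. In particular, the gap is at most $\alpha$ if and only if every fractional cover $x$ admits a random cover with $\Pr[e\in F]\le\alpha x_e$ for all $e$.*

A distinguished circuit in [5] is partitioned into two sides, and the elements of a side lie in exactly the same circuits. Replacing each side by one element changes no gap and commutes with the composition. We may therefore work with distinguished circuits of size two. Conditions (2) and (3) of [5] then hold automatically, and only the exchange property remains.

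We call a circuit $\{e,\bar e\}$ a *port* if, for any other circuits $A\ni e$ and $B\ni\bar e$, the set $(A\cup B)\setminus\{e,\bar e\}$ is dependent. A *piece* is an independence system together with a set of pairwise disjoint ports. A vector $x$ is *exact* if $x_e+x_{\bar e}=1$ on each of these ports. A set is exact if its incidence vector is.

**Lemma (2.2).** (a) *A circuit $\{e,\bar e\}$ is a port if and only if no minimal cover contains both of its elements.*

(b) *In a piece, every cover contains an exact cover, and every fractional cover dominates an exact fractional cover.*

*Proof.* (a) Necessity is Lemma (2.3) of [5]. Indeed, if a minimal cover $F$ contains both elements, there are circuits with $A\cap F=\{e\}$ and $B\cap F=\{\bar e\}$. Then $(A\cup B)\setminus\{e,\bar e\}$ misses $F$ and is independent. Conversely, if such a set is independent, its complement contains a minimal cover. This cover must contain $e$ to meet $A$, and $\bar e$ to meet $B$.

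(b) The first statement follows from (a). Let $x$ be a minimal fractional cover, so that $x\le1$. Suppose that $x_e+x_{\bar e}>1$ on a port. Both values are positive, so there are circuits $A\ni e$ and $B\ni\bar e$ with $x(A)=x(B)=1$. The dependent set $(A\cup B)\setminus\{e,\bar e\}$ then has value at most $2-x_e-x_{\bar e}<1$, a contradiction. ∎

Let $\mathscr C_1,\mathscr C_2$ be pieces whose ground sets meet in a common port $R=\{r,\bar r\}$. The circuits of their *composition* [5] are the minimal sets among the members of $\mathscr C_1\cup\mathscr C_2$ and the *mixed sets*
$$(A\cup B)\setminus R,\qquad A\in\mathscr C_1\setminus\{R\},\quad B\in\mathscr C_2\setminus\{R\},\quad R\subseteq A\cup B .$$
A composition of several pieces is formed by adding them one at a time. The next lemma shows that this is possible.

**Lemma (2.3).** *A composition of pieces is a piece, with the ports of its constituents. An exact vector is a fractional cover of the composition if and only if its restriction to each constituent is a fractional cover. The same holds for exact sets and covers.*

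*Proof.* By induction it suffices to consider two pieces. If $x$ is exact and both restrictions are fractional covers, a mixed set has value $x(A)+x(B)-1\ge1$. The converse is immediate. This proves the last two statements.

No mixed set is a singleton, so the ports remain circuits. Let $F$ be a minimal cover of the composition. If $R\subseteq F$, there are circuits $A,B\in\mathscr C_1\cup\mathscr C_2$ meeting $F$ only in $r$ and only in $\bar r$, respectively. The set $(A\cup B)\setminus R$ misses $F$. But it is dependent, either by the exchange property in one piece or because it is mixed. Hence $F$ contains exactly one element of $R$.

The traces of $F$ on the two pieces contain exact covers, which agree on $R$. Their union is a cover, so it equals $F$. Thus $F$ is exact, and Lemma (2.2)(a) applies. ∎

A piece is *full* if its ports partition its ground set. Any piece can be *completed* to a full one. For each element $e$ in no port, add a new element $\bar e$ and the single new circuit $\{e,\bar e\}$, which is a port.

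Completion does not change the gap. To see this, take a fractional cover $x\le1$ of the completion and round it on the old elements by (2.1). Add each $e$ as above to the cover with enough probability that $x_e\le\Pr[e\in F]\le\alpha x_e$. Then take $\bar e$ whenever $e$ is not taken. Completion also commutes with composition, so upper bounds for full pieces apply to all pieces.

Let $\{r,\bar r\}$ be a port of a full piece, and let $L$ be an independent set disjoint from it. The *link* of $r$ in $L$ is the clutter
$$\mathscr P(r,L)=\{C\setminus\{r\}: C\in\mathscr C,\ r\in C\subseteq L+r\}$$
on $L$. Its gap is at most that of the piece: extend a fractional cover by 0 on $r$ and by 1 outside $L+r$, and apply (2.1). Note that $L$ contains at most one element of each port.

**Definition (2.4).** The *exponent* $\delta(\mathscr P)$ of a clutter $\mathscr P$ is the least $\delta\ge0$ such that
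$$\sum_e (w_ey_e)^{1/(1+\delta)}\ge1$$
for every fractional cover $y$ of $\mathscr P$ and every $w\ge0$ with $\tau(w)\ge1$. For a family $\mathfrak F$ of full pieces, $\delta(\mathfrak F)$ is the supremum of the exponents of the links of its members.

If the inequality holds for some $\delta$, it holds for all larger ones. For $\delta=0$ it is the width–length inequality [9]. Thus $\delta(\mathscr P)=0$ if and only if $\mathscr P$ has gap 1.

**Lemma (2.5).** *Let $\mathscr P$ be a clutter.*

(a) *$\delta(\mathscr P)\le1$.*

(b) *If $\delta=\delta(\mathscr P)>0$, there are a minimal fractional cover $y$ and weights $w\ge0$ with $\tau(w)\ge1$ such that the numbers $p_e=(w_ey_e)^{1/(1+\delta)}$ are all less than 1 and have sum 1.*

(c) *Let $\delta\ge\delta(\mathscr P)$, let $y$ be a fractional cover, and let the numbers $p_e>0$ have sum at most 1. Then there is a random cover $F$ with $\Pr[e\in F]\le p_e^{-\delta}y_e$ for all $e$.*

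*Proof.* (a) Either $\{e:y_e\le w_e\}$ contains a member of $\mathscr P$, or its complement is a cover. In both cases $\sum_e\min(w_e,y_e)\ge1$. Hence $\sum_e\sqrt{w_ey_e}\ge1$.

(b) The sum in (2.4) is concave and nondecreasing in each of $w$ and $y$ separately. It therefore suffices to test the finitely many pairs of vertices of the two polyhedra over which $w$ and $y$ range. One such pair violates the inequality for all exponents smaller than $\delta$. For this pair $\sum_e w_ey_e<1$, and by continuity equality holds at $\delta$.

(c) Put $\theta=1/(1+\delta)$. If $\tau(w)=1$, Hölder's inequality gives
$$1\le\sum_e (w_ey_ep_e^{-\delta})^\theta p_e^{1-\theta}\le\Big(\sum_e w_ey_ep_e^{-\delta}\Big)^{\theta}.$$
Now apply (2.1). ∎

For a family $\mathfrak F$ of full pieces, let $g_{\mathfrak F}(n)$ be the largest gap of a composition of copies of its members that has at most $n$ ports, that is, at most $2n$ elements. We put $g_{\mathfrak F}(n)=1$ if there is no such composition.

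## 3. Constructing Compositions with a Large Gap

Our first construction needs only one link of gap greater than 1.

**Proposition (3.1).** *Suppose that a member of a family $\mathfrak F$ of full pieces has a link of exponent $\delta>0$. Then $g_{\mathfrak F}(n)=\Omega(n^\delta)$.*

*Proof.* Let $\mathscr P=\mathscr P(r,L)$ be the link, and take $w,y,p$ from Lemma (2.5)(b). For a word $\sigma$ over $L$, let $w_\sigma,y_\sigma,p_\sigma$ be the products of the corresponding values over its letters.

Fix $0<t<1$, and take a copy of the piece for each word $\sigma$ with $p_\sigma>t$. There are finitely many such words. If $p_{\sigma e}>t$, identify the elements $e,\bar e$ of copy $\sigma$ with the elements $\bar r,r$ of copy $\sigma e$, respectively. If $p_{\sigma e}\le t<p_\sigma$, call the element $e\in L$ of copy $\sigma$ a *leaf*, and give it weight $w_{\sigma e}$. Give weight 1 to the element $r$ of the root copy, whose word is empty. All other weights are zero.

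*Every cover has weight at least 1.* It suffices to consider an exact cover $F$ that avoids the element $r$ of the root copy. We claim that whenever $F$ avoids the element $r$ of copy $\sigma$, the leaves in $F$ whose words extend $\sigma$ have total weight at least $w_\sigma$.

Indeed, the trace of $F$ on the set $L$ of copy $\sigma$ covers $\mathscr P$, so its $w$-weight is at least 1. Each element $e$ of this trace is either a leaf of weight $w_\sigma w_e$, or the element $\bar r$ of copy $\sigma e$. In the second case exactness shows that $F$ avoids the element $r$ of copy $\sigma e$. The claim follows by induction from the leaves upwards.

*There is a fractional cover of weight at most $t^\delta$.* For $0\le\varepsilon\le1$, consider the vector on one piece that equals $1-\varepsilon$ on $r$, equals $\varepsilon y$ on $L$, and equals 1 elsewhere. It is a fractional cover, since every circuit in $L+r$ contains $r$. It dominates an exact fractional cover $x$. Some $P\in\mathscr P$ has $y(P)=1$, so $x_r\ge1-x(P)\ge1-\varepsilon$. Consequently
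$$x_r=1-\varepsilon,\qquad x_{\bar r}=\varepsilon,\qquad x_e\le\varepsilon y_e\quad(e\in L).$$
Use this vector with $\varepsilon=1$ in the root copy. In each later copy, use it with the value already assigned to $\bar r$. By Lemma (2.3) the result is a fractional cover. It vanishes on the element $r$ of the root copy and is at most $y_{\sigma e}$ on the leaf $\sigma e$. The values $p_{\sigma e}$ of the leaves sum to 1, so its weight is at most
$$\sum_{\text{leaves}}w_{\sigma e}y_{\sigma e}=\sum_{\text{leaves}}p_{\sigma e}^{1+\delta}\le t^\delta .$$

It remains to count the copies. Let $p_{\min}$ be the least positive $p_e$. A leaf with positive $p$-value has $p$-value greater than $tp_{\min}$, so there are at most $1/(tp_{\min})$ such leaves. At least two of the $p_e$ are positive, so there are fewer copies than such leaves. Thus $O(1/t)$ ports give gap at least $t^{-\delta}$. ∎

The gap can also grow when all links have gap 1. For integers $a\ge1$ and $k\ge2$, put $N=k+a-1$. Let $\mathscr D_{a,k}$ be the system on $\{r,z_1,\dots,z_N\}$ whose circuits are the pairs $\{r,z_i\}$ and all $k$-subsets of $\{z_1,\dots,z_N\}$. The systems $\mathscr D_{1,k}$ are the degenerate projective planes of Lehman [9]. We regard $\mathscr D_{a,k}$ as a piece without ports and complete it.

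**Lemma (3.2).** *The gap of $\mathscr D_{a,k}$ is at most $a$ if $a\ge2$, and at most $k/(k-1)$ if $a=1$. All links of its completion have gap 1.*

*Proof.* The set $Z=\{z_1,\dots,z_N\}$ is a cover. So is $r$ together with any $a$ elements of $Z$. Let $x\le1$ be a fractional cover.

Suppose that $a\ge2$. If $x_r\le1/2$, then $x\ge1/2$ on $Z$, and we take $Z$. Otherwise we take $r$ and a random $a$-subset of $Z$, chosen as follows. The numbers $\min(ax_{z_i},1)$ have sum at least $a$, because either $a$ of them equal 1 or $k$ of them are less than 1. They therefore dominate the inclusion probabilities of a random $a$-subset.

Suppose that $a=1$, and put $s=1-x_r$. If $s<1/k$, take $\{r,z_i\}$ with probability $x_{z_i}/x(Z)$. If $s\ge1/k$, take a uniformly random pair $\{r,z_i\}$ with total probability $x_rk/(k-1)$, and take $Z$ otherwise. Each $z_i$ is then taken with probability $s\le x_{z_i}$. In both cases (2.1) gives the bound.

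Finally, a link of $r$ consists of singletons. A link of $z_i$ contains at most $\{r\}$ and one $(k-1)$-subset of $Z$. The links of the new elements are empty. A clutter of disjoint sets has gap 1. ∎

**Proposition (3.3).** *For every $h\ge1$, some composition of copies of the completed $\mathscr D_{a,k}$ has at most $2N^h$ ports and gap at least*
$$k\big(1-(1-a/N)^h\big).$$

*Proof.* Take a copy for each word of length less than $h$ over $\{1,\dots,N\}$. Identify $z_i,\bar z_i$ in copy $\sigma$ with $\bar r,r$ in copy $\sigma i$. There are $1+N+\dots+N^h\le2N^h$ ports. Give weight 1 to the $N^h$ elements $z_i$ in the last level of copies, and weight zero to all other elements.

Assign $1/k$ to every $z_i$ and every $\bar r$, and $1-1/k$ to their partners. By Lemma (2.3) this is a fractional cover. Its weight is $N^h/k$.

Let $F$ be an exact cover. It contains at least $a$ of the elements $z_i$ of each copy. If it contains $z_i$ in copy $\sigma$, it avoids $r$ in copy $\sigma i$, so it contains all the elements $z_j$ of that copy. Thus the proportion of elements $z_i$ missed by $F$ shrinks by a factor of at least $1-a/N$ at each level. Hence $F$ has weight at least $N^h(1-(1-a/N)^h)$. ∎

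## 4. Rounding Fractional Covers in a Composition

We now show that these constructions are optimal. The main step extends a decision made on one port to the rest of a piece.

**Lemma (4.1).** *Let $x$ be an exact fractional cover of a full piece, and let $R=\{r,\bar r\}$ be a port. Let $\rho$ be a random element of $R$ with $\Pr[\rho=e]\le Kx_e$ for both $e\in R$. Let $F_0$ be a random cover independent of $\rho$.*

*Suppose that numbers $\lambda_e\ge1$, $e\notin R$, have the following property: each fractional cover $y$ of a link of $r$ or $\bar r$ admits a random cover of that link with inclusion probabilities at most $\lambda_ey_e$. Then there is a random exact cover $F$ containing $\rho$ such that*
$$\Pr[e\in F]\le\Pr[e\in F_0]+K\lambda_ex_e\qquad(e\notin R).$$

*Proof.* Let $L$ be the complement of $F_0\cup R$, and let $\bar\rho$ be the other element of $R$. Since $F_0$ contains an exact cover, at least one of $L+r$ and $L+\bar r$ is independent.

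If $L+\bar\rho$ is independent, put $F_1=\varnothing$. Otherwise, each member $P$ of $\mathscr P(\bar\rho,L)$ satisfies $x(P)\ge1-x_{\bar\rho}=x_\rho$. Moreover, $x_\rho>0$ almost surely. Thus $x/x_\rho$, restricted to $L$, is a fractional cover of this link. Choose a random cover $F_1$ of the link with inclusion probabilities at most $\lambda_ex_e/x_\rho$.

The set $(F_0\setminus R)\cup F_1\cup\{\rho\}$ is a cover. Let $F$ be an exact cover contained in it. Then $\rho\in F$.

For fixed $F_0$, at most one value $e_0$ of $\rho$ requires a nonempty $F_1$. Independence now gives
$$\Pr[e\in F_1\mid F_0]\le Kx_{e_0}\cdot\lambda_ex_e/x_{e_0}=K\lambda_ex_e .\qquad∎$$

Consider a composition of full pieces with $n$ ports. Choose a port of the first piece as the *root*. The *upper port* of the first piece is the root, and the upper port of any later piece is the port along which it was added. The other ports of a piece are its *lower ports*. We regard them as children of its upper port, which arranges all ports in a rooted tree.

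Let $n_e=n_{\bar e}$ be the number of descendants of the port $\{e,\bar e\}$, including itself. Given an integer $d\ge1$, call the $d$ lower ports of a piece with the largest values $n_e$ *heavy*, breaking ties arbitrarily. If there are at most $d$ lower ports, all are heavy. The remaining lower ports are *light*. A light port $\{e,\bar e\}$ with parent $\{r,\bar r\}$ satisfies
$$n_e\le n_r/(d+1).\tag{4.2}$$

**Lemma (4.3).** *Suppose that all constituents have gap at most $\alpha$, and that all their links have exponent at most $\delta$. Let $0<\eta\le1/2$. Put $K_e=d/\eta$ on the root. For $e$ in a port with parent $\{r,\bar r\}$, put*
$$K_e=\Big(\frac{n_r}{n_e}\Big)^{\delta}K_r+\begin{cases}0&\text{if the port is heavy,}\\ \alpha/(1-\eta)&\text{if it is light.}\end{cases}$$
*Then the gap of the composition is at most $\max_eK_e$.*

*Proof.* Let $x$ be an exact fractional cover. Choose one element of the root, taking $e$ with probability $x_e$. We extend this choice to an exact cover of each piece in turn, maintaining $\Pr[e\in F]\le K_ex_e$.

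Consider a piece whose upper port $\{r,\bar r\}$ has been decided. Let $X$ be the set of elements $e$ in its heavy ports with $x_e<\eta/d$. Each port contributes at most one element, so $x(X)\le\eta$. The vector that vanishes on $X$ and equals $x/(1-\eta)$ elsewhere is therefore a fractional cover of the piece. Independently of earlier choices, round it to a cover $F_0$ with loss at most $\alpha$.

The numbers $p_e=n_e/n_r$ have sum at most 1 on the ground set of any link of $r$ or $\bar r$. By Lemma (2.5)(c), we may apply Lemma (4.1) with $K=K_r$ and $\lambda_e=(n_r/n_e)^\delta$. This gives the required bound on $X$ and on all light ports. For an element $e\notin X$ of a heavy port, the bound holds because $K_ex_e\ge(d/\eta)x_e\ge1$.

By Lemma (2.3), the union of the chosen covers is a cover of the composition. Lemma (2.2)(b) and (2.1) finish the proof. ∎

We can now determine the growth of the gap.

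**Theorem (4.4).** *Let $\mathfrak F$ be a family of full pieces of gap at most $\alpha$, and put $\delta=\delta(\mathfrak F)$.*

(a) *If $\delta>0$, then*
$$g_{\mathfrak F}(n)\le\Big(2+\frac{2\alpha}{2^\delta-1}\Big)n^\delta\qquad\text{and}\qquad\lim_{n\to\infty}\frac{\log g_{\mathfrak F}(n)}{\log n}=\delta .$$
*If $\mathfrak F$ is also finite, then $g_{\mathfrak F}(n)=\Theta(n^\delta)$.*

(b) *If $\delta=0$, that is, if all links have gap 1, then*
$$g_{\mathfrak F}(n)\le(\alpha+o(1))\frac{\log n}{\log\log n}.$$

(c) *If $\delta=0$ and all circuits of members of $\mathfrak F$ have at most $k$ elements, then $g_{\mathfrak F}(n)\le k$ for all $n$.*

*Proof.* (a) Apply Lemma (4.3) with $d=1$ and $\eta=1/2$. Follow the quantity $K_en_e^\delta$ along a path from the root. It starts at no more than $2n^\delta$ and is unchanged at a heavy port. By (4.2), it increases by at most $2\alpha(n/2^j)^\delta$ at the $j$th light port. Summing the geometric series proves the upper bound.

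The lower bounds follow from Proposition (3.1). For a finite family, the supremum defining $\delta$ is attained.

(b) By (4.2), a path from the root contains at most $\log n/\log(d+1)$ light ports. Lemma (4.3) gives
$$g_{\mathfrak F}(n)\le\frac d\eta+\frac{\alpha}{1-\eta}\cdot\frac{\log n}{\log(d+1)} .$$
For large $n$, take $\eta=1/\log\log n$ and $d=\lfloor\log n/(\log\log n)^3\rfloor$.

(c) Proceed through the pieces as in Lemma (4.3), maintaining $\Pr[e\in F]\le kx_e$. Use Lemma (4.1) with $K=k$, with $\lambda_e=1$, and with the cover $F_0=\{e:x_e\ge1/k\}$ of the current piece. The required bound follows from that lemma outside $F_0$, and it is trivial on $F_0$. ∎

**Corollary (4.5).** *Fix $\alpha>1$, and let $\mathfrak F$ consist of all full pieces of gap at most $\alpha$ whose links all have gap 1. Then*
$$(\lfloor\alpha\rfloor-o(1))\frac{\log n}{\log\log n}\le g_{\mathfrak F}(n)\le(\alpha+o(1))\frac{\log n}{\log\log n}.$$
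*Moreover, the constant $k$ in Theorem (4.4)(c) is best possible for every $k\ge2$.*

*Proof.* Apply Proposition (3.3) with
$$a=\lfloor\alpha\rfloor,\qquad k=\lceil\log n\rceil,\qquad h=\lfloor\log(n/2)/\log N\rfloor .$$
By Lemma (3.2), the piece belongs to $\mathfrak F$ for large $n$. We have $N\sim k$ and $h\sim\log n/\log\log n=o(k)$. The resulting gap is therefore at least $(1-o(1))ah$.

For the last assertion, take $a=1$, fix $k$, and let $h\to\infty$. ∎

## 5. On Nearly Linearly Relaxable Systems

Let $\delta(\alpha)$ be the exponent of the family of all full pieces of gap at most $\alpha$. This is also the supremum of $\delta(\mathscr P)$ over all clutters of gap at most $\alpha$.

One direction follows from the bound on the gap of a link. For the other, add a new element $r$ to every member of $\mathscr P$, and complete the resulting system. It has $\mathscr P$ as a link, and its gap is no larger than that of $\mathscr P$. Indeed, given a fractional cover $x\le1$, take the cover $\{r\}$ with probability $x_r$, and otherwise round $x/(1-x_r)$ in $\mathscr P$.

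**Theorem (5.1).** *For every $\alpha>1$ we have $0<\delta(\alpha)\le1$, and the largest gap of a composition of pieces of gap at most $\alpha$ with at most $n$ elements is $n^{\delta(\alpha)+o(1)}$. Moreover,*
$$\delta(\alpha)\ge1-\frac{2}{\log(2\lfloor\alpha\rfloor)}\quad(\alpha\ge2),\qquad\qquad\delta(1+\eta)=\frac{1+o(1)}{2\log(1/\eta)}\quad(\eta\to0).$$

*Proof.* The function $\delta(\alpha)$ is nondecreasing, so positivity follows from the last formula. The growth rate then follows from Theorem (4.4)(a) and completion. Lemma (2.5)(a) gives $\delta(\alpha)\le1$.

For $\alpha\ge2$, put $k=\lfloor\alpha\rfloor$, and consider the $k$-subsets of a set of size $2k-1$. Their gap is at most $k$, by rounding at the threshold $1/k$. Take $w_e=y_e=1/k$. The sum $(2k-1)k^{-2\theta}$ is less than 1 for $\theta=\log(2k)/(2\log k)$. This proves the first displayed bound.

Now fix $0<\varepsilon<1$, and let $\eta$ be sufficiently small in terms of $\varepsilon$.

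*Lower bound.* Put $k=\lceil1/\eta\rceil+1$. The clutter $\mathscr D_{1,k}$ has gap at most $1+\eta$. Let both $w$ and $y$ equal $1-1/k$ on $r$ and $1/k$ on each $z_i$. Then $y$ is a fractional cover and $\tau(w)=1$. For $\kappa=(1-\varepsilon)/(2\log k)$ and $\theta=1-\kappa$,
$$\sum_e(w_ey_e)^\theta=\Big(1-\frac1k\Big)^{2\theta}+\frac{2^{1-\varepsilon}}k\le1-\frac{2\theta-2^{1-\varepsilon}}k+\frac2{k^2}<1 .$$
Hence $\delta(1+\eta)\ge\kappa$.

*Upper bound.* Put
$$\alpha=1+\eta,\qquad\kappa=\frac{1+\varepsilon}{2\log(1/\eta)},\qquad\theta=1-\kappa,\qquad\beta=\varepsilon/4,\qquad s=\eta^{1-\beta}.$$
Let $y$ be a fractional cover of a clutter of gap at most $\alpha$, and let $\tau(w)\ge1$. Truncation allows us to assume that $w,y\le1$. Put $a_e=w_ey_e$, so that $\sum_ea_e\ge1/\alpha$. Suppose, for a contradiction, that $\sum_ea_e^\theta<1$.

If every $a_e$ is at most $1-s$, then
$$\sum_ea_e^\theta\ge(1-s)^{-\kappa}/\alpha\ge(1+\kappa s)/(1+\eta)\ge1 .$$
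Thus $a_f>1-s$ for some $f$, and consequently $a_e<s$ for all $e\ne f$. Write $y_f=1-s_1$ and $w_f=1-s_2$, where $0\le s_1,s_2<s$.

If $s_1>0$, the vector that vanishes on $f$ and equals $\min(y_e/s_1,1)$ elsewhere is a fractional cover. If $s_2>0$, the weights that vanish on $f$ and equal $\min(w_e/s_2,1)$ elsewhere give every cover weight at least 1. Applying the gap bound in these two situations and adding, we obtain
$$\sum_{e\ne f}\big(w_e\min(y_e,s)+y_e\min(w_e,s)\big)\ge(s_1+s_2)/\alpha .\tag{5.2}$$

Terms with $a_e=0$ vanish. For the others, $\max(w_e,y_e)\ge\sqrt{a_e}$, so the term of $e$ is at most $a_e(1+\min(1,s/\sqrt{a_e}))$. We claim that
$$\alpha\big(1+\min(1,s/\sqrt{a_e})\big)\le a_e^{-\kappa}.\tag{5.3}$$

If $a_e\le s^{2-\beta}$, the right side is at least $2^{(1+\varepsilon)(1-\beta)(1-\beta/2)}$. This constant exceeds 2, so it is at least $2\alpha$ for small $\eta$.

If $a_e>s^{2-\beta}$, the left side is at most $\alpha(1+s^{\beta/2})$, which tends to 1. The right side is at least $s^{-\kappa}=2^{(1+\varepsilon)(1-\beta)/2}\ge\sqrt2$. This proves (5.3).

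By (5.2) and (5.3), $\sum_{e\ne f}a_e^\theta\ge s_1+s_2$. Also $a_f^\theta\ge a_f\ge1-s_1-s_2$. This is the desired contradiction. Thus $\delta(1+\eta)\le\kappa/(1-\kappa)$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## 6. Applications to Graphs and Binary Matroids

We first consider the three kinds of systems studied in [5]. After completion, all their links have gap 1.

* For triangle-free subgraphs, the members of a link are pairwise disjoint.
* For acyclic subdigraphs, a link consists of the dipaths in $L$ from the head of $r$ to its tail.
* For bipartite subgraphs, all paths in $L$ joining the ends of $r$ have the same parity. A link is therefore empty or consists of all these paths.

Clutters of paths between two fixed nodes have gap 1 [9]. Hence the polynomial growth of Theorem (5.1) cannot occur for these systems. In particular, Theorem (4.4) gives the following.

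**Corollary (6.1).** *Let a digraph with $n$ arcs be composed by identifying 2-dicycles in digraphs whose acyclic subdigraph systems have gap at most $\alpha$, the distinguished 2-dicycles of each constituent being arc-disjoint. Then its gap is at most $(\alpha+o(1))\log n/\log\log n$. If no constituent has a dicycle longer than $k\ge 2$, its gap is at most $k$.*

For comparison, Seymour's bound [11] for arbitrary digraphs is $O(\log n\log\log n)$.

Next let $M$ be a loopless binary matroid. Replace each element by two parallel elements, one labelled even and one odd. The circuits containing an odd number of odd elements define an independence system. Symmetric differences show that each new parallel pair is a port, so this is a full piece $\mathscr C(M)$. Recall that $M$ is *1-flowing* [10] if, for every element $e$, the clutter $\{C\setminus\{e\}:C\ni e\text{ a circuit of }M\}$ has gap 1.

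**Corollary (6.2).** *The compositions of copies of $\mathscr C(M)$ have bounded gap if and only if $M$ is 1-flowing. Otherwise their worst gap is $\Theta(n^\delta)$ for some $\delta>0$ depending on $M$.*

*Proof.* If $L$ contains no odd circuit, all matroid circuits through $r$ in $L+r$ have the same parity. Thus every nonempty link is a restriction of one of the clutters in the definition of 1-flowing. Each of these clutters is itself a link: take $r$ odd, and let $L$ consist of the even elements outside its port. Restriction preserves gap 1, so Theorem (4.4) applies. ∎

For bipartite subgraphs a stronger bound holds. In [5], a 2-sum is modelled by attaching a path of length two to the common edge and identifying the resulting triangles. Replace this path by one edge labelled even, and label all ordinary edges odd. We obtain a signed graph whose odd cycles are the circuits. The ports are digons with one edge of each parity, and composition identifies such digons together with their ends.

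**Theorem (6.3).** *Let $G$ be composed along digon ports from signed graphs whose odd cycle systems, including the ports, have gap at most $\alpha$. Then the odd cycle system of $G$ has gap at most $\alpha+2$.*

*Proof.* A 2-colouring of the nodes *violates* an even edge whose ends have different colours, and an odd edge whose ends have the same colour. The violated edges form a cover. Conversely, every cover contains the set of edges violated by some colouring.

Let $x$ be an exact fractional cover, and put $K=\alpha+2$ and $t=1/K$. We colour the constituents in turn so that each edge $e$ is violated with probability at most $Kx_e$. For the first constituent, use (2.1).

Let $H$ be the next constituent. The ends $u,v$ of its attaching digon have already been coloured. Let $e_0$ be an edge of this digon with the smaller $x$-value, and let $d(a)$ be the $x$-distance from $u$ to $a$ in $H$. Every other $u$–$v$ path forms an odd cycle with one edge of the digon. By exactness, $d(v)=x_{e_0}$. For each node $a$ and each edge $e$ with ends $a,b$, put
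$$\pi(a)=\min(d(a),t),\qquad x'_e=|\pi(a)-\pi(b)|,\qquad x''_e=x_e-x'_e\ge0 .$$

We claim that $x''(C)\ge1-2t$ for every odd cycle $C$ of $H$. This is clear if $C$ has no node with $d<t$. Otherwise, cut $C$ into segments at all such nodes, and fix a shortest path from $u$ to each of them. Each segment, together with the paths to its ends, forms a closed walk. One of these walks is odd. Its segment $S$, with ends $a,b$, therefore satisfies
$$x(S)+d(a)+d(b)\ge1 .$$
All inner nodes of $S$ have $\pi=t$, so $x'(S)\le(t-d(a))+(t-d(b))$. Subtraction proves the claim.

Since $\alpha/(1-2t)=K$, there is a random colouring of $H$ that violates each edge $e$ with probability at most $Kx''_e$. Choose it independently of the earlier colouring. Interchange its colours if necessary so that the two colourings agree at $u$.

The colourings disagree at $v$ with probability at most $K\pi(v)$. This is trivial if $\pi(v)=t$. Otherwise $\pi(v)=x_{e_0}$ and $x''_{e_0}=0$. The new colouring then does not violate $e_0$, so a disagreement requires the earlier colouring to violate it. That has probability at most $Kx_{e_0}$.

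In case of disagreement, choose $\theta$ uniformly in $(0,\pi(v))$, and change the colour of every node of $H$ with $\pi>\theta$. The colourings now agree at both $u$ and $v$. The overall probability that this step affects an edge $e$ is at most $Kx'_e$. Hence $e$ is finally violated with probability at most $Kx''_e+Kx'_e=Kx_e$. ∎

## 7. Final Remarks

All our results concern the ratio for the covering problem. The ratio for the complementary maximization problem is a different quantity, although the two equal 1 for the same systems.

Fullness is needed for the lower bound in Theorem (4.4)(a), because the construction attaches a new piece at an arbitrary element of a link. The upper bounds apply to all pieces, with the exponent computed after completion.

Two questions remain. Corollary (4.5) does not determine the leading constant when $\alpha$ is not an integer. Also, we have not characterized the infinite families of exponent zero whose compositions have bounded gap. Corollary (4.5) and Theorem (6.3) show that both bounded and unbounded growth occur among such families.

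## References

1. F. Barahona, J. Fonlupt, and A. R. Mahjoub, Compositions of graphs and polyhedra IV: Acyclic spanning subgraphs, *SIAM J. Discrete Math.* **7** (1994), 390–402.
2. F. Bendali, A. R. Mahjoub, and J. Mailfert, Composition of graphs and the triangle-free subgraph polytope, *J. Combin. Optim.* **6** (2002), 359–381.
3. R. Carr and S. Vempala, Randomized metarounding, *Random Structures Algorithms* **20** (2002), 343–352.
4. C. Chekuri, G. Naves, and F. B. Shepherd, Maximum edge-disjoint paths in $k$-sums of graphs, arXiv:1303.4897, 2013.
5. R. Euler and A. R. Mahjoub, On a composition of independence systems by circuit identification, *J. Combin. Theory Ser. B* **53** (1991), 235–259.
6. J. Fonlupt, A. R. Mahjoub, and J. P. Uhry, Compositions in the bipartite subgraph polytope, *Discrete Math.* **105** (1992), 73–91.
7. J. Gilmer, M. Saks, and S. Srinivasan, Composition limits and separating examples for some Boolean function complexity measures, *Combinatorica* **36** (2016), 265–311.
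8. J. R. Lee and D. E. Poore, On the 2-sum embedding conjecture, *in* "Proceedings of the 29th Symposium on Computational Geometry," 2013.
9. A. Lehman, On the width–length inequality, *Math. Programming* **17** (1979), 403–417.
10. P. D. Seymour, Matroids and multicommodity flows, *European J. Combin.* **2** (1981), 257–290.
11. P. D. Seymour, Packing directed circuits fractionally, *Combinatorica* **15** (1995), 281–288.
12. D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, *J. Comput. System Sci.* **26** (1983), 362–391.
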